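# Sequential anomaly detection with one sampling rule for all error levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Anomalous channels are to be identified among $M$ independent channels, of which $K<M$ can be sampled at a time. The number of anomalies is either known or unknown. Existing sampling rules are first-order optimal without using the target error level, and we determine how far such rules can be improved. For simple hypotheses with square-integrable log-likelihood ratios, their best second-order coefficient is the value of a Brownian control problem. We characterize when it exceeds the coefficient of rules tuned to the level. In those cases no sampling rule is second-order optimal at both a level and its square. For identical, symmetric channels with a known number $L$ of anomalies, $2\le L\le K$ and $L<M/2$, the ratio of the coefficients is at least $\sqrt{M/(M-2L)}$, which is sharp as $L\to\infty$. In a Gaussian example with $M\to\infty$ and levels polynomially small in $M$, the loss is of first order.**

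Index Terms — Anomaly detection, sequential design of experiments, second-order asymptotics, singular control.

## I. Introduction

When only some of the monitored channels can be observed at each time, a detection procedure needs a sampling rule in addition to stopping and decision rules. Tsopelakos, Fellouris and Veeravalli [1] found that the two design tasks separate to first order. One sampling rule with suitable limiting frequencies serves all small error levels, and the level enters only through the stopping thresholds. We ask whether this separation survives a finer analysis.

First-order optimality under sampling constraints is also studied in [2]–[5]. When all channels are sampled, Liu and Song [6] prove optimality up to an additive constant and identify a square-root second-order term. For general sequential design, Keener [7] derived a Gaussian second-order correction, and Lalley and Lorden [8] obtained bounded excess under a drift condition. Peng and Cheng [9] study the possible orders of the excess, and their Proposition 1 gives the square-root coefficient for bounded log-likelihood ratios and a unique optimal mixture of experiments. These expansions describe the optimum at a given level. Theorem 1(i) below is of that type and serves as our benchmark.

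Our subject is the best performance of a *single* sampling rule, combined with arbitrary stopping and decision rules. We compute its second-order coefficient and list all cases in which it misses the benchmark. These include the simulation setting of [1]. The obstruction comes from channels with optimal frequency one, which can never make up a skipped observation. A tuned rule waits until just before stopping and then diverts samples from those that happen to be ahead. A rule that does not know when it will be stopped must forgo this gain or risk needing those samples later.

A related gap between known and unknown horizons, also involving square-root boundaries, occurs in prediction with two experts [10]. Our limit problem belongs to the family of follower problems [11], [12], whose smooth-fit method we use.

Section II formulates the problem, Section III states the results, Section IV treats specific sampling rules, and Section V concludes. All proofs are in the Appendices.

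## II. Problem formulation

Channel $i\in[M]$ yields i.i.d. observations with density $g_i$ if it is anomalous and $f_i$ otherwise, independently of the other channels. Throughout, the Kullback–Leibler numbers $I_i=\mathrm{KL}(g_i\|f_i)$ and $D_i=\mathrm{KL}(f_i\|g_i)$ are positive, and $\log(g_i/f_i)$ has a finite second moment under both densities.

A sampling rule $R$ selects exactly $K$ channels at each time, $1\le K<M$, using past observations and independent randomization. A procedure $(R,T,\Delta)$ adds a stopping time $T$ and an estimate $\Delta$ of the anomalous subset. We write $P_A,E_A$ when that subset is $A$.

### A. Two versions of the problem

In the *unknown-number* version, every $A\subseteq[M]$ is admissible. The probabilities of some false alarm and of some missed detection must be at most $\alpha=e^{-\ell}$ and $\beta=e^{-\ell/r}$, where $r>0$ is fixed. In the *known-number* version, the admissible sets have size $L$, $0<L<M$, and $P_A(\Delta\ne A)\le\gamma=e^{-\ell}$ is required. In either version, let $C(\ell)$ be the class of procedures that meet the constraints for all admissible $A$. Put
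$$\mathrm{ESS}_A(\ell;R)=\inf\{E_A[T]:(R,T,\Delta)\in C(\ell)\},\qquad \mathrm{ESS}_A(\ell)=\inf_R\mathrm{ESS}_A(\ell;R).$$

The Intersection rule stops when every log-likelihood ratio (LLR) is outside $(-\ell/r-\log M,\ \ell+\log M)$, and selects the positive ones. The Gap rule stops when the $L$th largest LLR exceeds the next by $\ell+\log(L(M-L))$, and selects the $L$ largest. With any sampling rule, these belong to $C(\ell)$ in the first and second version, respectively [5, Proposition 3.1].

### B. Notation

We fix $A$ and usually suppress it. Let $S_i(k)$ be the LLR of the first $k$ observations of channel $i$, with its sign reversed if $i\notin A$. Its increments have mean $\mu_i$, equal to $I_i$ or $D_i$, and variance $\sigma_i^2>0$. Also $E_A[e^{-S_i(1)}]=1$. Let $N_i(n)$ count the observations of channel $i$ up to time $n$, and set $Y_i(n)=S_i(N_i(n))$. Products of vectors are coordinatewise, and $e_i$ is the $i$th unit vector.

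In the unknown-number version, let $r_i=1$ on $A$ and $r_i=r$ off $A$, and set
$$\mathcal W=\{r_ie_i:i\in[M]\},\qquad K_A=\sum_i\frac{\min_j r_j\mu_j}{r_i\mu_i}.$$
In the known-number version, set $\mathcal W=\{e_i+e_j:i\in A,\ j\notin A\}$ and
$$a=\sum_{i\in A}\frac1{I_i},\quad b=\sum_{j\notin A}\frac1{D_j},\quad \hat K=aI^*,\quad \check K=bD^*,\quad K_A=\hat K+\check K,$$
where $I^*=\min_{i\in A}I_i$ and $D^*=\min_{j\notin A}D_j$. In both versions, define
$$G(n)=\min_{w\in\mathcal W}\langle w,Y(n)\rangle,\qquad J=\max_{c\in\mathcal D_K}\min_{w\in\mathcal W}\langle w,\mu c\rangle, \tag{1}$$
where $\mathcal D_K=\{c\in[0,1]^M:\sum_ic_i=K\}$. The first-order result of [1] is $\mathrm{ESS}_A(\ell)\sim\ell/J$. We study the normalized excess
$$\mathcal E(\ell;R)=\frac{J\,\mathrm{ESS}_A(\ell;R)-\ell}{\sqrt{\ell/J}}.$$

From now on, $c$ is a point in the relative interior of the set of maximizers in (1). Channel $i$ is *saturated* if $c_i=1$ and *free* if $0<c_i<1$.

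## III. Main results

### A. The second-order coefficient

Let $\mathcal W_0=\{w\in\mathcal W:\langle w,\mu c\rangle=J\}$ and $h(x)=-\min_{w\in\mathcal W_0}\langle w,x\rangle$. Deviations from the frequencies $c$ lie in the cone
$$\mathcal T=\Big\{u\in\mathbb R^M:\ \sum_iu_i=0,\quad u_i\le0\text{ if }c_i=1,\quad u_i\ge0\text{ if }c_i=0\Big\}.$$
Let $B$ be a Brownian motion with independent coordinates and $\operatorname{Var}B_i(1)=c_i\sigma_i^2$. A *control* is a right-continuous, integrable process $U$, adapted to a filtration in which $B$ is a Brownian motion, such that $U(t)\in\mathcal T$ and $U(t)-U(s)\in\mathcal T$ for $0<s<t$. With $h_0(x)=\inf_{u\in\mathcal T}h(x+\mu u)$, define
$$\kappa^0=E[h_0(B(1))],\qquad \kappa^*=\inf_U\ \sup_{t>0}\ \frac{E[h(B(t)+\mu U(t))]}{\sqrt t}. \tag{2}$$
We call the supremum the *cost* of $U$. Clearly $\kappa^0\le\kappa^*\le E[h(B(1))]$.

**Theorem 1.** In both versions, the following hold as $\ell\to\infty$.

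(i) For every admissible $A$, $\ \inf_R\mathcal E(\ell;R)\to\kappa^0$.

(ii) For every admissible $A$,
$$\inf_R\ \limsup_{\ell\to\infty}\mathcal E(\ell;R)=\kappa^*.$$
For each $\epsilon>0$, one sampling rule, combined with the Intersection or Gap rule, comes within $\epsilon$ of this value for all admissible $A$ simultaneously.

### B. When one sampling rule is not enough

In the unknown-number version, *condition (C)* means $K=K_A$. In the known-number version, suppose that $a\le b$; otherwise exchange the roles of $(A,I)$ and $(A^c,D)$. Condition (C) then means that one of the following holds:

1. $K=K_A$;
2. $a<b$ and $K=\hat K\ge2$;
3. $a<b$, $\hat K<K<K_A$, and at least two anomalous channels have $I_i=I^*$.

**Theorem 2.** We have $\kappa^*>\kappa^0$ if and only if (C) holds. Under (C), there is $\delta>0$ such that, for all large $\ell$ and every sampling rule $R$,
$$\mathrm{ESS}_A(\ell;R)+\mathrm{ESS}_A(2\ell;R)\ \ge\ \mathrm{ESS}_A(\ell)+\mathrm{ESS}_A(2\ell)+\delta\sqrt\ell .$$

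Here $R$ may even be designed for the given $A$ and these two levels.

### C. Identical channels

Let $m_L$ be the expected maximum of $L$ independent standard normal variables, and let $s_L=\sum_{i=1}^L1/i$.

**Theorem 3.** Consider the known-number version with $f_i=f$ and $g_i=g$ for all $i$. Suppose that
$$2\le L\le K<M,\qquad \theta:=\frac{LD}{(M-L)I}<1,$$
and let $\sigma^2$ be the variance of $\log(g/f)$ under $g$. Then $\kappa^0=\sigma(1-\theta)m_L$, whereas
$$\sigma m_L\sqrt{1-\theta^2}\ \le\ \kappa^*\ \le\ \sigma\sqrt{2s_L}\,\sqrt{1-\theta^2},\qquad \kappa^*<\sigma m_L. \tag{3}$$
If $L=2$, then $\kappa^*=\sigma\theta z/\sqrt2$, where $z$ is the unique positive solution of
$$z\int_0^ze^{-y^2/2}\,dy+e^{-z^2/2}=1/\theta. \tag{4}$$

Since $m_L\sim\sqrt{2s_L}$, the ratio of the first two bounds in (3) tends to one as $L\to\infty$, uniformly in $\theta$.

### D. Many channels

The coefficients in Theorem 3 grow with $L$, and the loss can reach the leading term.

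**Theorem 4.** Consider the known-number version with $f_i=N(0,1)$ and $g_i=N(\nu,1)$ for a fixed $\nu\ne0$, and with $K=L$, $M=3L$. There are constants $x,\delta>0$ such that, for $\ell=x\log M$, all large $M$, every admissible $A$ and every sampling rule $R$,
$$\mathrm{ESS}_A(\ell;R)+\mathrm{ESS}_A(2\ell;R)\ \ge\ (1+\delta)\big[\mathrm{ESS}_A(\ell)+\mathrm{ESS}_A(2\ell)\big].$$
This remains true if each term on the right is replaced by the corresponding minimax expected sample size over $A$.

## IV. Sampling rules

### A. Probabilistic and deterministic sampling

In the setting of Theorem 3, the deterministic rule of [1] samples the channels with the $K$ largest LLRs. The probabilistic rule samples those with the $L$ largest, and each other channel with probability $(K-L)/(M-L)$. Neither is second-order optimal, even among rules that ignore the level.

**Proposition 1.** Under the assumptions of Theorem 3, both rules satisfy $\liminf_{\ell\to\infty}\mathcal E(\ell;R)\ge\sigma m_L>\kappa^*$.

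### B. Block sampling

We now describe the rules used for Theorem 1(ii). Fix $q>1$, an integer $p\ge1$, and bounded continuous maps $\varphi_k:(\mathbb R^M)^{k+1}\to\mathcal T$, $0\le k<p$. Let $\Theta$ be an independent uniform variable on $[0,p)$, and let $\tau_j=q^{\Theta+jp}$, $j\in\mathbb Z$. The associated *block control* $U(t)$ is the sum, over all $\tau_jq^k\le t$, of the jumps
$$\sqrt{\tau_j}\ \varphi_k\big(B(\tau_j)/\sqrt{\tau_j},\ B(\tau_jq)/\sqrt{\tau_j},\dots,B(\tau_jq^k)/\sqrt{\tau_j}\big). \tag{5}$$
It satisfies $|U(t)|=O(\sqrt t)$ deterministically. Because the phase $\Theta$ is uniform, the ratio in (2) does not depend on $t$.

The *schedule for $A$* implements a block control as follows.

- Replace $B(t)$ by $\xi(\lfloor t\rfloor)$, where $\xi(n)=Y(n)-\mu N(n)$, and omit the cycles with $\tau_j$ below a large constant.
- Execute a jump $u$ at time $t$ by using target frequencies $c+u/m$ for the next $m=\lceil C_1\sqrt t\rceil$ steps. At other times use $c$. The constants are chosen so that the targets lie in $\mathcal D_K$ and these windows are disjoint.
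- At each step, sample the $K$ channels with the largest *arrears*, meaning cumulative target minus number of observations.

Since $A$ is unknown, the times $1^4,2^4,3^4,\dots$ are reserved for sampling the channels cyclically. The maximum likelihood estimate of $A$ is computed from these observations alone. At all other times we run the schedule for the current estimate, on its own clock and its own observations, and restart it whenever the estimate changes. Sparse exploration and tracking are standard devices; see [13], [14].

### C. An illustration

If $I=D$ in Theorem 3, then
$$\frac{\kappa^*}{\kappa^0}\ \ge\ \sqrt{\frac{1+\theta}{1-\theta}}=\sqrt{\frac M{M-2L}}.$$
The simulation in [1] has $M=10$, $K=5$ and identical Gaussian channels. With a known number of anomalies, (C) holds there exactly for $L\in\{2,3,4,6,7,8\}$. For $L=4$, ignoring the level multiplies the second-order coefficient by at least $\sqrt5$. For $M=2L+1$, the factor is at least $\sqrt M$.

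## V. Discussion

Under (C), the separation of sampling from stopping in [1] does not extend to second order, whatever the sampling rule. With many channels it can fail at first order.

We have not found a closed form for $\kappa^*$ in Theorem 3 when $L\ge3$, and the constant $\delta$ in Theorem 4 is not optimized. The block rules establish attainability, and we make no claim about their performance at moderate levels.

## Appendix A. Geometry of the allocation problem

Below, $C$ denotes a positive constant that may change from line to line.

We first record the maximizers in (1), as in [1]. If $K\le K_A$, then $\mathcal W_0=\mathcal W$, and the two versions are as follows.

- In the unknown-number version, the unique maximizer is $c_i=(K/K_A)\min_j(r_j\mu_j)/(r_i\mu_i)$.
- In the known-number version, $c_i=xI^*/I_i$ on $A$ and $c_j=yD^*/D_j$ off $A$, where $x,y\in[0,1]$ and $x\hat K+y\check K=K$. If $a<b$, then $x=\min\{K/\hat K,1\}$. If $a=b$, all such pairs are optimal.

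In particular, the maximizer is unique under (C).

If $K>K_A$, the maximizers are the points of $\mathcal D_K$ that dominate the maximizer for budget $K_A$. Since $K<M$ and $c$ is a relative interior point, $\mathcal W_0$ then involves exactly the saturated channels.

**Lemma 1.** There is $\lambda\in\operatorname{conv}\mathcal W_0$ with $\langle\lambda,\mu u\rangle\le0$ on $\mathcal T$. Hence
$$H(x,u):=h(x+\mu u)+\langle\lambda,x\rangle\ge0,\qquad u\in\mathcal T.$$
Under (C), $h(\mu u)\ge|u|/C$ on $\mathcal T$, and therefore $|u|\le C(H(x,u)+|x|)$.

*Proof.* The minimax theorem gives $\lambda\in\operatorname{conv}\mathcal W$ with $\langle\lambda,\mu c'\rangle\le J$ for all $c'\in\mathcal D_K$. Taking $c'=c$ shows that $\lambda\in\operatorname{conv}\mathcal W_0$. For $u\in\mathcal T$ and small $\epsilon>0$, we have $c+\epsilon u\in\mathcal D_K$, which gives the first claim. The objective in (1) equals $J-\epsilon h(\mu u)$ at this point. Uniqueness thus gives $h(\mu u)>0$ for $u\neq0$. Homogeneity, compactness and the Lipschitz continuity of $h$ finish the proof. ∎

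Let $\mathcal X=\{x:x_i=0\text{ whenever }c_i=0\}$, which is the support of $B(1)$. Let $\mathcal T_0=\mathcal T\cap(-\mathcal T)$, the space of zero-sum vectors supported on the free channels.

**Lemma 2.** (a) If (C) fails, there is a linear map $\Psi:\mathcal X\to\mathcal T_0$ with $h(x+\mu\Psi x)=h_0(x)$. Thus $\kappa^*=\kappa^0$. If in addition $K<K_A$, both constants are zero.

(b) If (C) holds, there is $x^0\in\mathcal X$ with $h_0(x^0)<0\le h(x^0+\mu u)$ for all $u\in\mathcal T_0$.

*Proof.* (a) If $K>K_A$, then $h$ is a nonincreasing function of the saturated coordinates alone, and $\Psi=0$ works.

If $K<K_A$, it suffices to find $u\in\mathcal T_0$, linear in $x$, for which $\langle w,x+\mu u\rangle$ does not depend on $w$. Then $H(x,u)=0$, so $h_0(x)=-\langle\lambda,x\rangle$. In the unknown-number version this is possible because all channels are free. In the known-number version we need $x+\mu u$ to be constant on $A$ and on $A^c$. There are four cases.

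- If $a=b$, all channels are free, and we equalize within each group.
- If $a<b$ and $K<\hat K$, all channels in $A$ are free and $x$ vanishes off $A$. We equalize within $A$.
- If $a<b$ and $K=\hat K=1$, then $L=1$ and $u=0$ works.
- If $a<b$ and $K>\hat K$, one channel in $A$ is saturated and all others are free. We match the rest of $A$ to that channel, and equalize $A^c$ at the value that makes $\sum_iu_i=0$.

In every case, the control $U=\Psi B$ has cost $\kappa^0$.

(b) First consider the known-number version with $K<K_A$ and two saturated channels $i,i'\in A$. Take $x^0=\mu_ie_i$. The vector $u=-e_i+\sum_{j\notin A}e_j/(bD_j)$ lies in $\mathcal T$ and gives $h(x^0+\mu u)=-1/b$. For $u\in\mathcal T_0$ we have $u_i=u_{i'}=0$, so $h(x^0+\mu u)=h(\mu u)\ge0$.

In all remaining cases there is a free channel. In the unknown-number version, let $\Gamma=[M]$. In the known-number version, let $\Gamma$ be whichever of $A,A^c$ has the larger sum of $1/\mu_i$ over its free channels, and call the two sums $a'\ge b'$.

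Let $F\ne\emptyset$ be the set of saturated channels in $\Gamma$, and take $x^0=\mu1_F$. Since $|F|<\sum_{i\in\Gamma}c_i$,
$$u=-1_F+|F|\,c1_\Gamma\Big/\sum_{i\in\Gamma}c_i\ \in\ \mathcal T.$$
The vector $x^0+\mu u$ is positive on $\Gamma$ and zero elsewhere, so $h_0(x^0)<0$.

Now let $u\in\mathcal T_0$. In the unknown-number version, some free coordinate of $u$ is nonpositive, so $h(x^0+\mu u)\ge0$. In the known-number version, let $y,y'$ be the minima of $x^0+\mu u$ on $\Gamma$ and $\Gamma^c$. Some channel in $\Gamma^c$ is not free, so $y'\le0$. Summing $u_i$ over the free channels gives $a'y+b'y'\le0$. Thus $a'(y+y')\le(a'-b')y'\le0$, and $h(x^0+\mu u)=-(y+y')\ge0$. ∎

## Appendix B. Lower bounds

Consider a procedure in $C(\ell)$ with $E_A[T]<\infty$. We begin with the usual change of measure.

For $w\in\mathcal W$, let $A_w$ be obtained from $A$ by switching the status of the channels in the support of $w$. Let $r_w$ be the common value of the nonzero entries of $w$. The likelihood ratio of $P_A$ to $P_{A_w}$ at $T$ is $\exp(\langle w,Y(T)\rangle/r_w)$, and $P_{A_w}(\Delta=A)\le e^{-\ell/r_w}$. Therefore, for $y\ge0$,
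$$P_A(\langle w,Y(T)\rangle\le\ell-y,\ \Delta=A)\le e^{-y/r_w},\qquad P_A(\langle w,Y(T)\rangle\le-y)\le e^{-y/r_w}. \tag{6}$$
Since $\ell P_A(\Delta\ne A)$ is bounded, integration gives $E_A[(\ell-G(T))^+]\le C$.

Put $u(n)=N(n)-nc$. This process and its increments lie in $\mathcal T$. Restricting the minimum in (1) to $\mathcal W_0$ gives
$$G(n)\le Jn+\langle\lambda,\xi(n)\rangle-H(\xi(n),u(n)). \tag{7}$$
Wald's identities give $E_A[\xi(T)]=0$ and $E_A|\xi(T)|^2\le CE_A[T]$. Hence
$$JE_A[T]-\ell\ \ge\ E_A[H(\xi(T),u(T))]-C\ \ge\ -C. \tag{8}$$

For $q>1$ and an integer $p\ge1$, define
$$v(q,p)=\inf\ \frac1p\sum_{k=0}^{p-1}q^{-k/2}E[h(B(q^k)+\mu U_k)].$$
The infimum is over integrable vectors such that $U_0\in\mathcal T$, $U_k-U_{k-1}\in\mathcal T$, and $(B(q^j),U_j)_{j\le k}$ is independent of $(B(q^j)-B(q^k))_{j>k}$ for each $k$. Every summand is nonnegative by Lemma 1, and $\kappa^0\le v(q,p)\le\kappa^*$.

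**Lemma 3.** Under (C),
$$\liminf_{\ell\to\infty}\ \inf_R\ \frac1p\sum_{k=0}^{p-1}\mathcal E(q^k\ell;R)\ge v(q,p).$$
Whether or not (C) holds, $\liminf_{\ell\to\infty}\inf_R\mathcal E(\ell;R)\ge\kappa^0$.

*Proof.* Assume (C), and assume that the lower limit is finite. Take a sequence of levels, rules and procedures $(R,T_k,\Delta_k)\in C(q^k\ell)$ along which it is attained. Write $n=\ell/J$.

By (8), each normalized excess is bounded. Inequality (7) gives $E_A[(q^kn-T_k)^+]=O(\sqrt n)$, and hence $E_A|T_k-q^kn|=O(\sqrt n)$. Inequality (8) and Lemma 1 give $E_A|u(T_k)|=O(\sqrt n)$. Thus $N_i(T_k)=c_iq^kn+O_P(\sqrt n)$. By Kolmogorov's inequality,
$$\xi_i(T_k)=S_i(\lfloor c_iq^kn\rfloor)-\mu_ic_iq^kn+o_P(\sqrt n). \tag{9}$$

Along a subsequence, $(\xi(T_k),u(T_k))_k/\sqrt n$ therefore converges in law to some $(B(q^k),U_k)_k$, with $U_k$ integrable. The cone constraints hold in the limit because $T_0<\dots<T_{p-1}$ with probability tending to one.

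To check independence, fix $k$ and consider the event that $N_i(T_j)\le c_iq^kn+n^{3/4}$ for all $i$ and all $j\le k$. Its probability tends to one. This event, and the values of $(\xi(T_j),u(T_j))_{j\le k}$ on it, are determined by the randomization and the first $\lfloor c_iq^kn+n^{3/4}\rfloor$ observations of each channel $i$. By (9), the later increments of $\xi$ are functions of the remaining observations, up to $o_P(\sqrt n)$. Independence passes to the limit.

Since $H$ is continuous and nonnegative, (8) and Fatou's lemma prove the first claim. The choice $p=1$ gives the second claim under (C).

If (C) fails and $K<K_A$, then $\kappa^0=0$ and (8) suffices. If $K>K_A$, then $h(\mu u)\ge|u_i|/C$ on $\mathcal T$ for each saturated $i$, so the same argument gives (9) for those channels. Moreover, $H(x,u)\ge H(x,0)$, which depends only on saturated coordinates. Fatou's lemma gives the bound $E[H(B(1),0)]=\kappa^0$. ∎

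## Appendix C. Upper bounds and proofs of Theorems 1 and 2

**Lemma 4.** We have $\kappa^*=\sup_{q,p}v(q,p)$, and there are block controls with cost arbitrarily close to $\kappa^*$.

*Proof.* Call the supremum $\bar v$, so that $\bar v\le\kappa^*$. Fix $q>1$, $\epsilon\in(0,1)$ and a large integer $p'$. Take vectors $(U_k)$ that are $\epsilon$-optimal for $v(q,p')$, choosing $U_k=\Psi B(q^k)$ if (C) fails. By Lemma 1 or the linearity of $\Psi$,
$$\sum_{k<p'}q^{-k/2}E|U_k|\le Cp',$$
with $C$ independent of $q$ and $p'$. Hence some $p\in[p'-\sqrt{p'},p']$ satisfies
$$q^{-(p-1)/2}E|U_{p-1}|\le C\sqrt{p'}. \tag{10}$$
Discarding the indices $k\ge p$ leaves an average of at most $(p'/p)(\bar v+\epsilon)$.

Replace each $U_k$ by its conditional expectation given $(B(q^j))_{j<p}$. By convexity, this preserves the constraints and (10), and does not increase the objective. By independence, $U_k$ is now a function of $(B(q^j))_{j\le k}$. Approximate $U_0$ and the increments $U_k-U_{k-1}$ in $L^1$ by bounded continuous functions, and project these onto $\mathcal T$. This gives maps $\varphi_k$ that preserve (10), with a larger $C$, at an extra cost of at most $\epsilon$.

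Consider the block control (5). A given time $t$ lies in an interval $[\tau_jq^k,\tau_jq^{k+1})$, where $k$ is uniform on $\{0,\dots,p-1\}$. Given $\Theta$, replacing $B(t)$ by $B(\tau_jq^k)$ changes the ratio in (2) by at most $C\sqrt{q-1}$. When $q^p\ge4$, (10) shows that the earlier cycles contribute to $U(t)$ a vector of expected norm at most
$$\sum_{j'<j}\sqrt{\tau_{j'}}\,E|U_{p-1}|\le C\sqrt{\tau_jp'}\le Cq^{-k/2}\sqrt{tp'}.$$
Averaging over $k$, the cost is at most
$$\frac{p'}p(\bar v+\epsilon)+\epsilon+C\sqrt{q-1}+\frac{C\sqrt{p'}}{p(1-q^{-1/2})}.$$
Let $p'\to\infty$, and then $q\downarrow1$ and $\epsilon\downarrow0$. ∎

**Lemma 5.** Suppose that the schedule for $A$ in Section IV-B uses a block control of cost $\kappa$. Whatever block controls are used for the other sets, the Intersection or Gap stopping time satisfies $JE_A[T]\le\ell+(\kappa+o(1))\sqrt{\ell/J}$.

*Proof. Step 1: the arrears are bounded.* Let $d_\Gamma$ be the total arrears of a set $\Gamma$, and let $F(s)=Ms(M-s)$. We show by induction on time that $d_\Gamma\le F(|\Gamma|)$ for all $\Gamma$. The empty and full sets have zero arrears.

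One step increases $d_\Gamma$ by at most $M$, so suppose that $d_\Gamma>F(s)-M$, where $s=|\Gamma|$. For $i\in\Gamma$ and $j\notin\Gamma$,
$$d_i-d_j=2d_\Gamma-d_{\Gamma\setminus\{i\}}-d_{\Gamma\cup\{j\}}>2F(s)-2M-F(s-1)-F(s+1)=0.$$
Thus $\Gamma$ receives $\min\{s,K\}$ samples, and $d_\Gamma$ does not increase. This completes the induction. It follows that $|d_i|\le M^2$, so $|u(t)|\le C\sqrt t$ under the schedule.

*Step 2: exploration is negligible.* By Chernoff's bound, the estimate after the $k$th exploration is wrong with probability at most $Ce^{-k/C}$. Hence the time $\zeta$ of the last restart has finite mean. We may draw the exploration observations, and those of each run, from separate independent sequences. The last run is then a copy of the schedule for $A$, independent of $\zeta$.

The absolute LLR increments of the earlier runs have expected sum at most $CE[\zeta]$. The infimum of each exploration walk lies below $-y$ with probability at most $e^{-y}$. Consequently, there is $\Xi\ge0$ with $E[\Xi]\le C$ such that the procedure has stopped by step
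$$\tau=\inf\{t:G(t)\ge\ell+\Xi\}$$
of the last run. Here and below, $G,\xi,u$ refer to that run alone. Adding the exploration times gives $E_A[T]\le E[\tau]+C(E[\tau])^{1/4}+C$.

*Step 3: the limit law.* Let $n=\ell/J$ and $t=\lfloor n+s\sqrt n\rfloor$, with $s\in\mathbb R$ fixed. By Step 1 and Donsker's theorem, $\xi(\lfloor n\,\cdot\rfloor)/\sqrt n$ converges in law to $B$. The convergence holds jointly with the phase $(\Theta-\log_qn)\bmod p$, which is uniform and independent of the observation sequences.

With probability tending to one, no execution window meets the interval between $n$ and $t$. For a fixed phase, (5) defines a uniformly convergent series of continuous functions of the path. Therefore $(\xi(t),u(t))/\sqrt n$ converges in law to $(B(1),U(1))$. Vectors outside $\mathcal W_0$ attain the minimum in $G(t)$ with probability tending to zero. Thus $(Jt-G(t))/\sqrt n$ converges in law to $\eta=h(B(1)+\mu U(1))$, and
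$$\limsup_{n\to\infty}P(\tau>n+s\sqrt n)\le\limsup_{n\to\infty}P(G(t)<\ell+\Xi)\le P(\eta\ge Js). \tag{11}$$

*Step 4: expectations.* Finite variance and $E_A[e^{-S_i(1)}]=1$ imply that $E_A[e^{y(\mu_i-S_i(1))}]\le e^{Cy^2}$ for $0\le y\le1/2$. Doob's inequality then gives
$$P\Big(\max_{k\le t}(k\mu_i-S_i(k))\ge y\sqrt t\Big)\le Ce^{-y/2},\qquad y\ge0.$$
Also $G(t)\ge Jt-C\sqrt t-C\max_{i,\,0\le k\le t}(k\mu_i-S_i(k))$. Hence, for $s\ge0$ and $n\ge1$,
$$P(\tau>n+s\sqrt n)\le Ce^{-\sqrt s/C}+P(\Xi>s\sqrt n/C).$$
The first term is integrable in $s$, and the integral of the second tends to zero. We may therefore integrate (11) over $s>-s_0$ to obtain
$$\limsup_{n\to\infty}\frac{E[\tau]-n}{\sqrt n}\le E[\max\{\eta/J,-s_0\}].$$
Let $s_0\to\infty$ and recall that $E[\eta]=\kappa$. ∎

**Proof of Theorem 1.** Lemmas 4 and 5 give the upper bound in (ii), simultaneously for all $A$. The lower bound follows from Lemmas 3 and 4 under (C), and from Lemmas 2(a) and 3 otherwise.

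The lower bound in (i) is in Lemma 3. For the upper bound, Lemmas 1 and 2 show that $h_0(x)$ has a minimizer of norm at most $C|x|$. Approximation in $L^1$ gives a bounded continuous $\mathcal T$-valued map $\varphi$ with
$$E\big[h\big(B(1-\epsilon)+\mu\varphi(B(1-\epsilon))\big)\big]\le\kappa^0+\epsilon.$$
Use the schedule with the single jump $\sqrt n\,\varphi(\xi(t)/\sqrt n)$ at $t=\lfloor(1-\epsilon)n\rfloor$, where $n=\ell/J$. The proof of Lemma 5 applies with $\eta=h(B(1)+\mu\varphi(B(1-\epsilon)))$, and $E[\eta]\le\kappa^0+\epsilon+C\sqrt\epsilon$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.** If (C) fails, apply Lemma 2(a). Under (C), define
$$F(x,x')=\min_{u\in\mathcal T,\ u'-u\in\mathcal T}\Big\{h(x+\mu u)-h_0(x)+\frac{h(x'+\mu u')-h_0(x')}{\sqrt2}\Big\}.$$
The minimum is attained by Lemma 1, and $F$ is nonnegative and Lipschitz.

Suppose that $F(x^0,0)=0$. Then $h(\mu u')=0$ at the minimizer, so $u'=0$ and $u\in\mathcal T_0$. Also $h(x^0+\mu u)=h_0(x^0)$, which contradicts Lemma 2(b). Hence $F(x^0,0)>0$. Since $(x^0,0)$ is in the support of $(B(1),B(2))$,
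$$\kappa^*\ge v(2,2)\ge\kappa^0+\tfrac12E[F(B(1),B(2))]>\kappa^0.$$
The two-level inequality follows from Lemma 3 with $q=p=2$, Theorem 1(i), and $\mathrm{ESS}_A(\cdot\,;R)\ge\mathrm{ESS}_A(\cdot)$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

*Reduction.* Here $c_i=1$ on $A$ and $c_j=(K-L)/(M-L)$ off $A$. For $i\in A$, set $W_i=-B_i/\sigma$ and $V_i=-IU_i/\sigma$. The $W_i$ are standard Brownian motions, and the $V_i$ are nonnegative and nondecreasing. Let $\bar W,\bar V$ be averages over $A$, and let $\bar B$ be the average of $B_j$ over $A^c$. Since $\sum_iU_i=0$,
$$h(B+\mu U)\ge\sigma\Big[\max_{i\in A}(W_i+V_i)-\theta\bar V\Big]-\bar B. \tag{12}$$
For any $V$, equality is obtained with $DU_j=\sigma\theta\bar V+\bar B-B_j$ for $j\notin A$. This choice is also admissible when $K=L$, because then $B_j=0$. Therefore
$$\frac{\kappa^*}\sigma=\inf_V\sup_{t>0}\chi(t),\qquad \chi(t)=\frac{E[\max_i(W_i(t)+V_i(t))-\theta\bar V(t)]}{\sqrt t}.$$
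At a single time, the bracket in (12) is minimized by $V_i=\max_jW_j-W_i$, with value $(1-\theta)\max_jW_j+\theta\bar W$. This gives the formula for $\kappa^0$.

*Lower bound.* Let $y(t)=E[\bar V(t)]/\sqrt t$. The index that maximizes $W_i(t)-W_i(\theta^2t)$ is uniform on $A$ and independent of the history at time $\theta^2t$. Evaluating the maximum in $\chi(t)$ at this index, and using the monotonicity of $V$, gives
$$\chi(t)\ge m_L\sqrt{1-\theta^2}+\theta\,[y(\theta^2t)-y(t)].$$
Since $y$ is finite and nonnegative, the last bracket cannot stay below a negative constant along $t=1,\theta^2,\theta^4,\dots$. This proves the lower bound in (3).

*Upper bounds.* Let $Z_i(s)$, $s\in\mathbb R$, be independent stationary Ornstein–Uhlenbeck processes reflected upward at a point $z$:
$$dZ_i=-\tfrac12Z_i\,ds+d\omega_i+d\Lambda_i.$$
Here $\omega_i$ is a Brownian motion and $\Lambda_i$ is the nondecreasing regulator. The stationary law is the standard normal law conditioned on $[z,\infty)$; see [15]. Set
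$$W_i(t)=\int_{-\infty}^{\log t}e^{s/2}d\omega_i(s),\qquad V_i(t)=\int_{-\infty}^{\log t}e^{s/2}d\Lambda_i(s). \tag{13}$$
Then $W_i$ is a standard Brownian motion and $W_i(t)+V_i(t)=\sqrt t\,Z_i(\log t)$. Hence $\chi(t)=E[\max_iZ_i]-\theta E[Z_1]$ for all $t$.

If $z\ge0$, then $P(Z_i>y)\le e^{-(y^2-z^2)/2}$ for $y\ge z$. Comparison with exponential variables gives $E[\max_iZ_i^2]\le z^2+2s_L$. Thus $\chi\le\sqrt{z^2+2s_L}-\theta z$, whose minimum over $z\ge0$ is $\sqrt{2s_L(1-\theta^2)}$.

Now let $z\to-\infty$, and write $\phi,\Phi$ for the standard normal density and distribution function. We have $E[Z_1]\ge\phi(z)$. For unconditioned standard normals $Z_i'$,
$$E[(\max_iZ_i')^-;\ \min_iZ_i'<z]\le L\,E|Z_1'|\,\Phi(z),$$
because on $\{Z_i'<z\}$ the negative part is at most $|Z_j'|$ for any $j\ne i$. Hence $E[\max_iZ_i]\le m_L+O(\Phi(z))$. Since $\Phi(z)=o(\phi(z))$, we get $\chi<m_L$ for sufficiently negative $z$.

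*The case $L=2$.* The left side of (4) increases from $1$ to $\infty$, so $z$ is well defined. Let $\psi$ be even, with $\psi(0)=0$ and
$$\psi'(y)=2e^{y^2/2}\int_0^y(\theta z-s)e^{-s^2/2}ds\quad(0\le y\le z),\qquad \psi'(y)=2(1-\theta)\quad(y>z).$$
Equation (4) gives $\psi'(z)=2(1-\theta)$ and $\psi''(z)=0$, so $\psi\in C^2$.

The integral above first increases and then decreases, and it is positive at $z$. Hence $\psi'\ge0$ on $[0,z]$. The inequality $\psi'(y)\le2(1-\theta)$ is equivalent there to $z\int_0^ye^{-s^2/2}ds+e^{-y^2/2}\le1/\theta$, which holds because its left side increases on $[0,z]$. Therefore
$$|\psi'|\le2(1-\theta),\qquad \tfrac12\psi''(y)-\tfrac12y\psi'(y)+|y|\ge\theta z, \tag{14}$$
with equality in the second relation on $[-z,z]$.

Label the anomalous channels $1,2$. Put $X=(W_1+V_1-W_2-V_2)/\sqrt2$ and $Q=(V_1+V_2)/\sqrt2$. Then
$$\chi(t)=E[|X(t)|+(1-\theta)Q(t)]/\sqrt{2t}.$$
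By Itô's formula and (14), up to a martingale increment,
$$d\psi(X/\sqrt t)\ge t^{-1}(\theta z-|X|/\sqrt t)\,dt-2(1-\theta)t^{-1/2}dQ.$$
Jumps are covered by the bound on $|\psi'|$. Integrate over $[1,\tau]$, integrate the last term by parts, and take expectations. If $\sup_t\chi(t)<\infty$, the boundary terms are bounded, so
$$\sqrt2\int_1^\tau\chi(t)\,\frac{dt}t\ge\theta z\log\tau-O(1). \tag{15}$$
Hence $\sup_t\chi(t)\ge\theta z/\sqrt2$.

For the converse, take $X(t)=\sqrt t\,Z(\log t)$, where $Z$ is the stationary Ornstein–Uhlenbeck process reflected at both $-z$ and $z$. Obtain $(W_1-W_2)/\sqrt2$, $V_1/\sqrt2$ and $V_2/\sqrt2$ from its driving motion and its two regulators as in (13). Take $(W_1+W_2)/\sqrt2$ to be an independent Brownian motion. Then $\chi$ is constant and (15) holds with equality up to $O(1)$, so $\chi=\theta z/\sqrt2$. This proves Theorem 3. ∎

**Proof of Proposition 1.** Both rules almost surely sample each anomalous channel infinitely often. This is immediate for the probabilistic rule when $K>L$, and the two rules coincide when $K=L$.

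For the deterministic rule, suppose that an anomalous channel is eventually never sampled. Its LLR is then eventually constant, and some normal channel is sampled infinitely often. The LLR of that normal channel tends to $-\infty$, which contradicts its being sampled in preference to the anomalous one.

Thus the anomalous LLRs tend to $+\infty$ while the others are bounded above, and eventually all of $A$ is sampled at every step. So $\sup_n|u_i(n)|<\infty$ almost surely for $i\in A$. In the proof of Lemma 3 with $p=1$, the limit $U_0$ therefore vanishes on $A$. Inequality (12) gives the bound $\sigma m_L$. ∎

## Appendix E. Proof of Theorem 4

Here $I=D=\nu^2/2$. Measure time and sample counts in units of $(\log M)/I$, and LLRs in units of $\log M$. All times below lie on the resulting lattice, and rounding errors are $o(1)$. The two levels are now $x$ and $2x$, where $x$ is a large constant. "With high probability" means with probability tending to one as $M\to\infty$, uniformly over procedures.

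Write $\tilde S_i(t)=S_i(t)-t$. Its increment over $[u,t]$ is centered normal with variance $2(t-u)/\log M$. For fixed $y>0$ and $u<t$, that increment is below $-y\sqrt{t-u}$ with probability $M^{-y^2/4+o(1)}$. For $y=2$ the probability is $o(1/M)$. There are $O(\log M)$ lattice points in $[0,4x]$, so with high probability
$$|\tilde S_i(t)-\tilde S_i(u)|\le3\sqrt{t-u}\qquad\text{for all }i\text{ and all }u\le t\le4x. \tag{16}$$

*Tuned procedures.* For level $x$, use the Gap rule, whose threshold is at most $x+2$, and sample in three stages.

1. Give every channel $10$ units of observations. This takes time $30$. Under (16), the $L$ largest LLRs then identify $A$.
2. Sample these $L$ channels until each has $t_0=x-4\sqrt x$ units. With high probability, $t_0-2\sqrt x\le Y_i\le t_0+3\sqrt x$ on $A$, and the average of these $Y_i$ is $t_0+o(1)$.
3. Give each of them $x-\sqrt x-Y_i+10x^{1/4}$ further units, and give each other channel $\sqrt x+10x^{1/4}$ units.

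In stage 3, both the largest demand and the total demand divided by $K$ are at most $5\sqrt x+30x^{1/4}+o(1)$. McNaughton's wrap-around schedule [16], whose length is the larger of these two quantities, meets all demands in that time.

For large $x$, (16) bounds the noise of stage 3 in each channel by $9x^{1/4}$. The final gap is thus at least $x+2x^{1/4}\ge x+2$. With high probability, the procedure stops by time $x+\sqrt x+30x^{1/4}+21$.

Sample cyclically if stage 3 is infeasible or has ended, and in any case from time $2x$ on. The maximal inequality for the supermartingales $M^{-S_i/2}$ gives
$$P_A(T>t)\le M^{1+(x+2)/2-(t-2x)/12+o(1)},\qquad t\ge2x.$$
For large $x$, the integral of this bound over $t\ge10x$ tends to zero. Hence $\max_AE_A[T]\le x+\sqrt x+O(x^{1/4})$ for large $M$. The same construction applies to level $2x$. Since $1+\sqrt2<2.5$, for large $x$ and then large $M$ the two minimax expected sample sizes sum to at most
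$$3x+2.5\sqrt x. \tag{17}$$

*A common sampling rule.* Fix $R$ and a small $\epsilon>0$. Let $\rho(t)=t-L^{-1}\sum_{i\in A}N_i(t)$ be the average number of skipped units on $A$. We claim that, with high probability, for all $u\le t\le4x$,
$$G(t)\le t-(1-\epsilon)\rho(u)-(2-\epsilon)\sqrt{t-u}+\tfrac12(1+\epsilon)\rho(t)+C_\epsilon, \tag{18}$$
where $C_\epsilon$ depends only on $\epsilon$.

By Markov's inequality, at least $L/(4x+1)$ anomalous channels have $N_i(u)\le u-\rho(u)+1$. With high probability, only $o(L)$ channels have $\max_{u\le4x}\tilde S_i(u)>1$. So, for every $u$, at least $L/(8x+2)$ anomalous channels satisfy both $N_i(u)\le u-\rho(u)+1$ and $\tilde S_i(u)\le1$.

This set of channels is determined by the randomization and the first $u$ units of observations of each channel. It is therefore independent of the increments $\tilde S_i(t)-\tilde S_i(u)$. These increments are independent, and each is at most $-(2-\epsilon)\sqrt{t-u}$ with probability at least $M^{-(2-\epsilon)^2/4+o(1)}$.

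A union bound over the $O(\log^2M)$ pairs shows that, with high probability, for every $(u,t)$ some channel $i$ in the set has such an increment. For this channel, $y=t-N_i(t)\ge\rho(u)-1$, and (16) gives
$$Y_i(t)\le t-y+3\sqrt y+1-(2-\epsilon)\sqrt{t-u}.$$
The $2L$ normal channels share $L\rho(t)$ units, so one of them has $Y_j(t)\le\rho(t)/2+3\sqrt{\rho(t)/2}$. Adding the two bounds and using $3\sqrt y\le\epsilon y+9/(4\epsilon)$ proves (18).

Now let $T_1,T_2$ be integrable stopping times of procedures that use $R$ and meet the levels $x,2x$. By (6) and $|\mathcal W|\le M^2$, we have $G(T_k)\ge kx-3$ with high probability. Work on this event and (18), and suppose that $T_1+T_2\le3x+3\sqrt x$.

Taking $u=t=T_k$ in (18) gives
$$T_k\ge kx+\tfrac12(1-3\epsilon)\rho(T_k)-C_\epsilon.$$
For $x$ large in terms of $\epsilon$, it follows that $T_k=kx+O(\sqrt x)$ and $\rho(T_k)=O(\sqrt x)$, with absolute implied constants. In particular, $T_1<T_2$. Taking $(u,t)=(0,T_1)$ gives
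$$T_1\ge x+2\sqrt x-\tfrac12\rho(T_1)-O(\epsilon\sqrt x)-C_\epsilon.$$
Averaging (18) over $(u,t)=(T_1,T_2)$ and $(T_2,T_2)$ gives
$$T_2\ge2x+\sqrt x+\tfrac12\rho(T_1)-O(\epsilon\sqrt x)-C_\epsilon.$$
The terms in $\rho(T_1)$ cancel in the sum.

Choose $\epsilon$ small and then $x$ large. Whether or not the supposition holds, $T_1+T_2\ge3x+2.9\sqrt x$ with high probability. Thus $E_A[T_1+T_2]\ge3x+2.8\sqrt x$ for all large $M$. Comparison with (17) proves the theorem. ∎
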